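# A SHORT PROOF OF A CORRECTED UNIFYING THEOREM ON NEWTON'S METHOD IN A BANACH SPACE WITH A CONVERGENCE STRUCTURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyros stated a semilocal theorem for Newton's method involving three majorants $L_0$, $L$, $M$. As printed it is false: the iterates can cycle under its hypotheses. We add the inequalities $M\le L$ and $L_0'\le L'$, which justify three unsupported steps of the original proof and are automatic when $L=M$. We then give a short, self-contained proof of every conclusion, based on one telescoping lemma. Examples show that neither added inequality can be omitted.

**A.M.S. (MOS) Subject Classification Codes.** 65J15, 47J25, 49M15.

**Key Words and Phrases.** Newton's method, convergence structure, order convex majorant, telescoping series, monotone convergence.

## 1. Introduction

Let $F$ be a continuously differentiable operator in a Banach space $X$, with the initial guess for a zero translated to the origin. We consider Newton's method in the form

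$$x_0=0,\qquad x_{n+1}=x_n+\sum_{j=0}^{\infty}\bigl(I-F'(x_n)\bigr)^j\bigl(-F(x_n)\bigr). \tag{1}$$

Convergence of this series is part of what has to be proved.

Meyer [5] used convergence structures to treat Kantorovich-type and monotone convergence theorems together. Argyros [2, Theorem 1] replaced Meyer's single majorant by three operators $L_0,L,M$ on an order interval $[0,p]$. Later work in this setting includes [1], [3].

The theorem of [2] cannot be proved exactly as printed, because it is false (Example 1). Its proof uses $L_0(0)\le L(0)$ in [2, (44)], $L_0'\le L'$ in [2, (52)], and the lower bound $M^n(0)\le d_n$ for the majorizing sequence in [2, (58)]. These steps are justified once one assumes

$$M(r)\le L(r),\qquad L_0'(r)\le L'(r)\qquad\text{for all } r\in[0,p]. \tag{H}$$

With (H) added, we prove all the conclusions of [2, Theorem 1], for arbitrary convergence structures and with the same error bounds. One telescoping lemma gives both the existence of each Newton step and the convergence of the iterates. Uniqueness follows from a linear identity. No lemma from [2] or [5] is assumed.

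The majorant framework and the residual estimate come from [2], [5]. Carrying a residual bound as the induction hypothesis is the approach taken by Ferreira and Svaiter [4] for scalar majorants. The mean value operator used for uniqueness is a classical device (see [6]). Our comparison of proofs is with [2]; we know [5] through the account given there, and [1], [3] through their abstracts.

Section 3 derives the monotone case, and Section 4 contains the counterexamples.

## 2. Semilocal Convergence Analysis

We recall the setting, writing $x\prec r$ for $(x,r)\in E$.

**Definition 1.** A *Banach space with a convergence structure* $(X,V,E)$ consists of:

- a real Banach space $X$;
- a real Banach space $V$, ordered by a closed convex cone $C$ on which the norm is monotone;
- a closed convex cone $E$ with $\{0\}\times C\subseteq E\subseteq X\times C$.

Whenever $x\prec r$ for some $r$, there is required to be a least such $r$, denoted $|x|$, with $\|x\|\le\|\,|x|\,\|$. We put $U(p)=\{x: x\prec p\}$, a closed convex set.

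In [2], $|x|$ is written as an infimum and is used as an attained one, for instance in [2, (44)].

Since $E$ is a closed convex cone, relations $x\prec r$ can be added, multiplied by nonnegative scalars, passed to limits, and hence integrated. Their right sides can be increased. Moreover $x\prec r$ implies $0\le|x|\le r$ and $\|x\|\le\|r\|$, and $|tx|=t|x|$ for $t\ge0$.

**Definition 2.** For bounded linear operators on $V$, $P_1\le P_2$ means $(P_2-P_1)C\subseteq C$. An operator $P\ge0$ is a *bound* for a bounded linear operator $A$ on $X$, written $P\in B(A)$, if $x\prec r$ implies $Ax\prec Pr$. A $C^1$ operator $L$ is *order convex* on $[0,p]$ if $L'(r)\le L'(s)$ for $0\le r\le s\le p$.

By the rules above, bounds can also be added, increased and integrated. Our only lemma is a series form of the observation [2, (13)–(14)].

**Lemma 1.** *If $z_j\prec q_j-q_{j+1}$ for all $j\ge0$ and $q_j\to0$, then $\sum z_j$ converges and $\sum_{j\ge n}z_j\prec q_n$ for all $n$.*

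*Proof.* Addition gives $\sum_{n\le j<m}z_j\prec q_n-q_m$. This sum therefore has norm at most $\|q_n-q_m\|$, so the series converges. Let $m\to\infty$. □

Conditions (3)–(8) below are the hypotheses (26)–(33) of [2].

**Theorem 1.** *Let $(X,V,E)$ be a Banach space with a convergence structure and let $p\in C$. Let $F$ be an $X$-valued $C^1$ operator on an open set containing $U(p)$. Let $L_0,L,M$ be $V$-valued $C^1$ operators on an open set containing $[0,p]$, with $L$ and $M$ order convex on $[0,p]$. Assume* (H) *and, for all $x,y,z\in U(p)$ with $|y|+|z|\le p$,*

$$L_0'(0)\in B(I-F'(0)),\qquad -F(0)\prec L_0(0), \tag{3}$$

$$L_0'(|x|)-L_0'(0)\in B(F'(0)-F'(x)), \tag{4}$$

$$L'(|y|+|z|)-L'(|y|)\in B(F'(y)-F'(y+z)), \tag{5}$$

$$L_0\le M\quad\text{and}\quad L_0'\le M'\quad\text{on }[0,p], \tag{6}$$

$$M(p)\le p,\qquad M'(p)^np\to0. \tag{7}$$

*Assume also that*

$$M'(d_n)(b-d_n)+L(d_n)\le M(b) \tag{8}$$

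*whenever $d_n$ is defined and lies in $[0,b]$, where*

$$b=\lim_{n\to\infty}M^n(0),\qquad d_0=0,\qquad d_{n+1}=L(d_n)+L_0'(|x_n|)c_n,\qquad c_n=|x_{n+1}-x_n|.$$

*Then $b$ exists and is the only fixed point of $M$ in $[0,p]$. The sequence* (1) *is well defined and converges to a point $x^*\in U(b)$, which is the only zero of $F$ in $U(p)$. The pairs $(x_n,d_n)$ lie in $E$ and increase in the order defined by $E$, that is,*

$$x_n\prec d_n,\qquad x_{n+1}-x_n\prec d_{n+1}-d_n. \tag{9}$$

*Finally, for all $n\ge0$,*

$$c_n+d_n\le d_{n+1}\le b,\qquad |x^*-x_n|\le b-d_n\le M^n(p)-M^n(0). \tag{10}$$

*Proof.* Put $K=M'(p)$. Adding the bounds in (3) and (4), and using (6) and the order convexity of $M$, we find that $x\prec r\le p$ implies

$$L_0'(|x|)\in B(I-F'(x)),\qquad 0\le L_0'(|x|)\le M'(r)\le K. \tag{11}$$

*The point $b$.* By (11) with $x=0$, we have $0\le M(s)-M(r)\le K(s-r)$ for $0\le r\le s\le p$. Also $M(0)\ge L_0(0)\ge0$ and $M(p)\le p$. Thus the closed intervals $[M^n(0),M^n(p)]$ are nested, and

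$$0\le M^n(p)-M^n(0)\le K^np\to0.$$

They shrink to a single point $b$, and $M(b)=b$ by continuity. Any fixed point in $[0,p]$ lies in all these intervals, so it equals $b$.

*The Newton step.* We prove by induction that $x_n,d_n$ are defined and

$$x_n\prec d_n,\qquad -F(x_n)\prec L(d_n)-d_n,\qquad M^n(0)\le d_n\le b. \tag{12}$$

For $n=0$ this holds because $-F(0)\prec L_0(0)\le M(0)\le L(0)$. Given (12), put

$$A=I-F'(x_n),\qquad P=L_0'(|x_n|),\qquad q=b-d_n.$$

By (11), $P\in B(A)$ and $P\le M'(d_n)$. Hence (8) gives

$$-F(x_n)\prec L(d_n)-d_n\le q-Pq. \tag{13}$$

It follows that $A^j(-F(x_n))\prec P^jq-P^{j+1}q$, where $0\le P^jq\le K^jp\to0$. By Lemma 1, the series in (1) converges to some $h\prec q$. So $x_{n+1}=x_n+h$ is defined and $c_n\le q$. By (H) and (13),

$$M^{n+1}(0)\le M(d_n)\le L(d_n)\le d_{n+1}\le L(d_n)+Pq\le b.$$

Writing $\delta=d_{n+1}-d_n$, we also have

$$h=-F(x_n)+Ah\prec L(d_n)-d_n+Pc_n=\delta. \tag{14}$$

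Thus $c_n\le\delta$ and $x_{n+1}\prec d_{n+1}$.

It remains to bound $-F(x_{n+1})$. For $0\le t\le1$ we have $|x_n|+tc_n\le d_n+t\delta\le p$. By (5), the order convexity of $L$, and $L'(|x_n|)\ge P\ge0$,

$$\begin{aligned}[F'(x_n)-F'(x_n+th)]h&\prec[L'(|x_n|+tc_n)-L'(|x_n|)]c_n\\&\le L'(d_n+t\delta)\delta-Pc_n.\end{aligned}$$

Integrating over $[0,1]$ and using $F'(x_n)h=-F(x_n)$ gives

$$-F(x_{n+1})\prec L(d_{n+1})-L(d_n)-Pc_n=L(d_{n+1})-d_{n+1}.$$

This completes the induction and proves (9) and the first half of (10).

*Convergence.* By (12), $q_n=b-d_n$ satisfies $0\le q_n\le M^n(p)-M^n(0)\to0$. By (14), $x_{n+1}-x_n\prec q_n-q_{n+1}$. Lemma 1 shows that $x_n\to x^*$ with $x^*-x_n\prec q_n$. This gives the rest of (10) and, for $n=0$, $x^*\in U(b)$. By (13), $\|F(x_n)\|\le\|q_n\|$, so $F(x^*)=0$.

*Uniqueness.* Let $u,v\in U(p)$ be zeros of $F$, and put

$$S=\int_0^1\bigl[I-F'(v+t(u-v))\bigr]\,dt.$$

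Then $S(u-v)=u-v$, and $K\in B(S)$ by (11). Hence $S^nu\prec K^np$ and $S^nv\prec K^np$, so

$$\|u-v\|=\|S^nu-S^nv\|\le2\|K^np\|\to0.\qquad\square$$

**Remark 1.** Several parts of the argument in [2] are no longer needed:

- the construction of a Neumann inverse in $V$ and its transfer to $X$ (Lemmas 2 and 3 there, quoted without proof);
- the separate analysis of the first Newton step, (41)–(45);
- the auxiliary Picard sequence and its comparison with a second zero, (61)–(62);
- the order convexity of $L_0$.

The existence of $b$, which [2] takes for granted, is included in the proof above.

**Remark 2.** (a) If $L=M$, then (H) follows from (6). Condition (8) also holds, since order convexity gives $M(b)-M(d)\ge M'(d)(b-d)$ for $0\le d\le b$. So nothing has been added in this case, which includes Meyer's case $L_0=L=M$.

(b) In general, (H) was used only to obtain $L_0(0)\le L(0)$, $L_0'(|x_n|)\le L'(|x_n|)$ and $M^n(0)\le d_n$. These are the three unsupported inequalities in [2], so our proof applies whenever they hold.

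The assertions of [2, Theorem 1] that do not involve the Newton sequence need no correction. For completeness we verify this, using the Picard sequence of [2, (62)].

**Proposition 1.** *Assume the hypotheses of Theorem 1 except* (H) *and* (8). *Then $b$ exists and is the only fixed point of $M$ in $[0,p]$, and $F$ has exactly one zero in $U(p)$. This zero lies in $U(b)$.*

*Proof.* The arguments for (11), for $b$ and for uniqueness used neither (H) nor (8). For existence, put $y_0=0$, $y_{j+1}=y_j-F(y_j)$ and $m_j=M^j(0)$. We claim that $y_j\prec m_j$ and $y_{j+1}-y_j\prec m_{j+1}-m_j$.

For $j=0$ this follows from (3) and (6). If it holds for $j$, then $y_{j+1}\prec m_{j+1}$, and by (11)

$$M'(m_j+t(m_{j+1}-m_j))\in B\bigl(I-F'(y_j+t(y_{j+1}-y_j))\bigr)\qquad(0\le t\le1).$$

Applying this to $y_{j+1}-y_j\prec m_{j+1}-m_j$ and integrating proves the claim for $j+1$. By Lemma 1 with $q_j=b-m_j$, the $y_j$ converge to a point of $U(b)$. It is a zero of $F$ because $F(y_j)=y_j-y_{j+1}\to0$. □

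## 3. Monotone Convergence

Let $X=V$ and $E=\{(x,r):0\le x\le r\}$. Then $U(p)=[0,p]$, $|x|=x$ on $C$, and every operator $P\ge0$ is a bound for itself.

**Theorem 2.** *In this setting let $p\in C$, and let $F$ be $C^1$ on an open set containing $[0,p]$. Assume that $I-F$ is order convex on $[0,p]$ and*

$$I-F'(0)\ge0,\qquad F(0)\le0\le F(p),\qquad (I-F'(p))^np\to0.$$

*Then the sequence* (1) *is well defined, increases, and converges to the only zero of $F$ in $[0,p]$.*

*Proof.* Take $L_0=L=M=I-F$. Conditions (3)–(7) are immediate, and Remark 2(a) supplies (H) and (8). Apply Theorem 1. □

Up to translation this is [2, Theorem 2], with the inequality between derivatives in [2, (78)] reversed. That reversal is what the order convexity of $I-F$ requires.

## 4. Examples

Here $X=V=\mathbf R^k$ with the maximum norm and the coordinatewise order, and $x\prec r$ means that the coordinatewise absolute value of $x$ is at most $r$. Thus $P\in B(A)$ exactly when $|A_{ij}|\le P_{ij}$ for all $i,j$. Put

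$$\varphi(r)=\int_0^r\min(s,1)\,ds.$$

Conditions (4) and (5) will follow from $|\sin x|\le\varphi'(|x|)$ and $|\sin(y+z)-\sin y|\le|z|$, or by direct calculation for quadratic terms. In each example all three majorants are order convex and (8) holds for every $n$, so all the printed hypotheses of [2, Theorem 1] are met.

**Example 1** (without (H), Newton's method can cycle). Let $k=1$, $\eta=3\pi/2$, $a=\eta/(1+\eta)$, $p=\eta/(1-a)$, and

$$F(x)=x-\eta+a(1-\cos x),\qquad L_0=M=\eta+a\varphi,\qquad L(r)=\tfrac a2\,r(r-a\eta).$$

Conditions (3)–(6) hold. So does (7), since $M(p)\le\eta+ap=p$ and $M'(p)=a<1$.

We have $F(0)=-\eta$, $F'(0)=1$, $F(\eta)=a$ and $F'(\eta)=1-a$. Hence the iterates are $0,\eta,0,\eta,\dots$, and they do not converge. The $d_n$ are $0,0,a\eta,0,a\eta,\dots$, so $L(d_n)=0$ and $0\le d_n\le\eta\le b$. The left side of (8) is therefore at most $ab\le b$, and (8) holds.

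**Example 2** ($L_0'\le L'$ cannot be omitted). Let $k=1$, $p=1$, and

$$L_0(r)=M(r)=\tfrac14(3+r^2),\qquad F(x)=x-M(x),\qquad L(r)=1+\tfrac14r(r-1).$$

Then (3)–(7) hold, $b=1$, and $L(r)-M(r)=(1-r)/4\ge0$ on $[0,p]$. The iterates satisfy $1-x_{n+1}=(1-x_n)^2/(4-2x_n)$, so they increase strictly to $1$.

Since $d_1=1$ and $L\ge1$ on $[1,\infty)$, we have $d_n\ge1$ for $n\ge1$. The left side of (8) equals $1-d_n(d_n-1)/4\le1$, so (8) holds. However, $d_2=1+\tfrac38c_1>b$ and $|x^*-x_1|=\tfrac14>b-d_1$.

**Example 3** ($M\le L$ cannot be omitted, or even weakened to $L_0\le L$). Let $k=3$. For a real function $g$ of $v$, put

$$T_g(u,v,w)=\bigl(1,\ \tfrac\pi2+\tfrac{3\pi}2u^2,\ g(v)\bigr).$$

Take $p=(1,\,2\pi,\,2\pi^2+\varphi(2\pi))$ and

$$F=I-T_{1-\cos v},\qquad L_0=T_\varphi,\qquad L=T_{v^2/2},\qquad M=T_{2\pi^2+\varphi}.$$

Then $M(p)=p$, $M'(p)^3=0$, $b=p$, and (3)–(7) hold. On $[0,p]$ we have $L_0\le L\le M$ and $L_0'\le L'$. Direct calculation gives

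$$\begin{aligned}x_1&=(1,\tfrac\pi2,0), & d_1&=(1,\tfrac\pi2,0),\\ x_2&=(1,2\pi,1+\tfrac{3\pi}2), & d_2&=(1,2\pi,\tfrac{\pi^2}8+\tfrac{3\pi}2),\\ x_n&=x^*=(1,2\pi,0), & d_n&=(1,2\pi,2\pi^2)\qquad(n\ge3).\end{aligned}$$

All $d_n$ lie in $[0,b]$, so (8) follows from $L\le M$ and the order convexity of $M$. Yet

$$|x^*-x_2|=(0,0,1+\tfrac{3\pi}2)\not\le(0,0,\tfrac{3\pi}2)=M^2(p)-M^2(0),$$

so the error bound [2, (38)] fails.
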